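# Critical Dimensions for Controllability Scores of Infinite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Volumetric Controllability Score (VCS) and the Average Energy Controllability Score (AECS) rank the nodes of a network by an optimal allocation of input weights. Their existing infinite-dimensional versions retain only finitely many eigenvalues or outputs. We define both scores without truncation for networks whose system operator is bounded and exponentially stable, and whose balls of radius $r$ uniformly contain $O(r^D)$ nodes. We prove that all such networks have exactly one VCS if and only if $D\le2$, and exactly one AECS if and only if $D\le4$. Up to these critical dimensions, the score makes the system exactly controllable, and its value at each node depends exponentially weakly on distant parts of the network. For every larger real $D$, there is a positive system with a continuum of scores, two of which rank a pair of nodes in opposite orders.

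**Key words.** controllability, centrality, infinite-dimensional system, critical dimension

## 1. Introduction

### 1.1. Background

Sato and Terasaki [15] measure the importance of a node by attaching a virtual input to every node and distributing a fixed budget among these inputs. VCS is the allocation that maximizes the reachable volume, and AECS is the allocation that minimizes the average control energy. Such an allocation can serve as a centrality only if it is unique. In finite dimensions, uniqueness holds for stable systems [15], and for arbitrary systems at almost every horizon [14]. For stable systems, the scores are also locally Lipschitz in the system matrix, with constants that depend on the reference matrix [17].

Nakabe and Sato [10] asked how to extend the scores to infinite-dimensional systems. A finite budget makes the Gramian compact, so both objectives diverge, and they therefore kept only the $n$ largest eigenvalues. The resulting problem need not be convex. They proved uniqueness when there are finitely many inputs whose Gramians commute and vanish outside a common $n$-dimensional subspace, and they left the removal of these hypotheses open. Inoue and Sato [6] obtain convex problems by selecting finitely many actuators and outputs. In both approaches, the score depends on a finite selection made by the user. It has remained unknown whether an infinite system determines a score for all of its nodes.

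### 1.2. Contribution

We answer this question for networks with a bounded, exponentially stable system operator and polynomial growth of exponent $D$. The answer changes at a critical dimension, which is $2$ for VCS and $4$ for AECS.

1. Up to and including the critical dimension, the untruncated score exists, is unique, and has a boundedly invertible Gramian. Each of its entries is determined, up to an exponentially small error, by a neighborhood of the node (Theorems 3.8 and 3.9). No commutativity, symmetry, or rank condition is needed.
2. In the same range, all optimal solutions of the problem in [10] approach the normalized untruncated score in $\ell^1$. Here $n$ equals the number of input nodes, and the boundary fraction of the input set tends to zero (Theorem 3.11).
3. For every real $D$ above the critical dimension, some network has a continuum of scores (Theorem 3.12).

Spatial decay is known for Gramians with fixed inputs [4], and for solutions of optimization problems under uniform conditioning hypotheses [12, 16]. Such hypotheses cannot be assumed here, because an optimal allocation may assign zero weight to many nodes. Our main step shows that optimality itself forces good conditioning up to the critical dimension. The exponents have geometric precedents. Quadratic volume growth implies parabolicity of a complete manifold [1], and growth of order $r^4/\log r$ implies biparabolicity [5].

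### 1.3. Outline

Section 2 recalls the existing scores. Section 3 defines the untruncated scores and studies their existence and uniqueness. Section 4 compares VCS and AECS on a three-dimensional lattice, and Section 5 concludes. Two longer proofs are given in the appendices.

## 2. Preliminaries

### 2.1. Notation

Let $V$ be a finite or countable set, and let $\{e_i\}$ be the standard basis of the real space $\ell^2(V)$. The operator, Hilbert–Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$, and $\|\cdot\|_{\rm tr}$. For $\Lambda\subset V$, let $1_\Lambda$ be its indicator and $P_\Lambda$ the projection onto $\ell^2(\Lambda)$.

For a bounded operator $X\succeq0$, we set
$$\langle X^{-s}f,f\rangle:=\lim_{\epsilon\downarrow0}\langle(X+\epsilon I)^{-s}f,f\rangle\in[0,\infty].$$
In particular,
$$\langle X^{-1}f,f\rangle=\sup_z\{2\langle f,z\rangle-\langle Xz,z\rangle\}.\tag{2.1}$$

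Throughout, **$s=1$ refers to VCS and $s=2$ to AECS**. Put $\phi(t)=-\log t$ if $s=1$, and $\phi(t)=1/t$ if $s=2$. Thus $\phi'(t)=-t^{-s}$.

### 2.2. Finite-dimensional and truncated scores

Let $A$ be bounded and exponentially stable. For bounded weights $q_i\ge0$, write $Q=\operatorname{diag}(q_i)$. The system $\dot x=Ax+Q^{1/2}u$ has the Gramian
$$W(q)=\int_0^\infty\exp(tA)\,Q\exp(tA^*)\,dt=\sum_iq_iW_i,$$
where $W_i$ is the Gramian of a unit input at node $i$. It satisfies
$$AW(q)+W(q)A^*+Q=0.\tag{2.2}$$
Define the *marginal value* of node $i$ by
$$\Phi_i(q)=\int_0^\infty\langle W(q)^{-s}\exp(tA)e_i,\exp(tA)e_i\rangle\,dt.$$
Note that $\Phi_i(tq)=t^{-s}\Phi_i(q)$.

If $V$ is finite, the score $p$ of [15] minimizes $\operatorname{tr}\phi(W(p))$ over probability vectors. This objective is convex, and its gradient is $-\Phi(p)$. Hence $p$ is optimal exactly when a positive multiple $q$ of $p$ satisfies
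$$\Phi_i(q)\le1\ \text{ for all }i,\qquad \Phi_i(q)=1\ \text{ whenever }q_i>0.\tag{2.3}$$
For VCS, this multiple is $q=|V|p$. Condition (2.3) is the equivalence condition of optimal experimental design [7]; see [13] for the connection with controllability scores.

If $V$ is infinite and $\sum_ip_i=1$, then $W(p)$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots\to0$. For a finite input set $\Lambda$, the problem of [10] is
$$\text{minimize }\sum_{k=1}^n\phi\big(\mu_k(W(p))\big)\quad\text{over probability vectors }p\text{ supported in }\Lambda,\tag{2.4}$$
where $\phi(0)=\infty$.

## 3. Controllability scores for infinite networks

### 3.1. Definition of VCS and AECS

Call distinct nodes $i,j$ adjacent if $A_{ij}\ne0$ or $A_{ji}\ne0$. Let $d$ be the graph distance, and let $B(i,r)$ be the closed ball.

**Assumption 3.1.** There is $K\ge2$ such that, for all $t,r\ge0$ and $i\in V$,
$$\|A\|\le K,\qquad\|\exp(tA)\|\le Ke^{-t/K},\qquad|B(i,r)|\le K(1+r)^D.$$

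We then call $(V,A)$ a *network of dimension at most $D$*. This assumption is in force from now on. Unless stated otherwise, $c,C>0$ denote constants depending only on $K$ and $D$.

On an infinite network, the objectives diverge, but condition (2.3) still makes sense. We therefore fix the price of a unit of weight and allow the total weight to be infinite.

**Definition 3.2.** A *score* is a bounded sequence $q\ge0$ that satisfies (2.3). It is called a VCS if $s=1$ and an AECS if $s=2$.

This definition expresses optimality under local changes, as for ground states in statistical mechanics. Call $q'\ge0$ a *finite reallocation* of $q$ if $q'-q$ has finite support and sum zero. Then $W(q')-W(q)$ is trace class, so the regularized change of the objective is well defined:
$$\Delta_\epsilon(q,q')=\begin{cases}-\log\det\big[(W(q)+\epsilon I)^{-1}(W(q')+\epsilon I)\big],&s=1,\\ \operatorname{tr}\big[(W(q')+\epsilon I)^{-1}-(W(q)+\epsilon I)^{-1}\big],&s=2.\end{cases}$$

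**Proposition 3.3.** A score $q$ satisfies $\liminf_{\epsilon\downarrow0}\Delta_\epsilon(q,q')\ge0$ for every finite reallocation $q'$. Conversely, a bounded $q\ge0$ with this property and with $W(q)$ boundedly invertible is a positive multiple of a score.

*Proof.* Consider the segment from $q$ to $q'$. Along it, the second derivative of $\Delta_\epsilon$ is $s\operatorname{tr}(X^{-s}EX^{-1}E)\ge0$, where $X$ is the regularized Gramian and $E=W(q')-W(q)$. Thus $\Delta_\epsilon(q,q')$ is at least the first derivative at $q$. As $\epsilon\downarrow0$, this derivative tends to $-\sum_i\Phi_i(q)(q_i'-q_i)$, which is nonnegative by (2.3).

For the converse, we may take $\epsilon=0$ near $q$. Moving a small weight from a node $j$ with $q_j>0$ to any node $i$ gives $\Phi_i(q)\le\Phi_j(q)$. Rescaling gives (2.3). ∎

Our main result follows from Theorems 3.8, 3.9, and 3.12 below.

**Theorem 3.4.** Let $D\ge0$ be real. Every network of dimension at most $D$ has exactly one VCS if and only if $D\le2$. Every network of dimension at most $D$ has exactly one AECS if and only if $D\le4$.

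### 3.2. Existence of VCS and AECS

We begin with a standard conjugation estimate of Combes–Thomas type [2]. An *$\eta$-cutoff* is a function $\chi:V\to[0,1]$ such that $\chi_i\le e^\eta\chi_j$ for all adjacent $i,j$. We regard it as a diagonal operator.

**Lemma 3.5.** There is $\eta_0=\eta_0(K,D)>0$ with the following property. Let $\chi$ be an $\eta$-cutoff with $\eta\le\eta_0$. For $X\in\{A,A^*,W(q)\}$, there is an operator $X^\chi$ such that $\chi X=X^\chi\chi$ and
$$\|A^\chi-A\|+\|(A^*)^\chi-A^*\|\le C\eta,\qquad\|W(q)^\chi-W(q)\|\le C\eta\|q\|_\infty.$$
Moreover,
$$|\exp(tA)_{ij}|\le Ke^{-t/(2K)-\eta_0d(i,j)},\qquad|W(q)_{ij}|\le C\|q\|_\infty e^{-\eta_0d(i,j)}.\tag{3.1}$$

*Proof.* Define $A^\chi$ by multiplying each nonzero entry $A_{ij}$ by $\chi_i/\chi_j$, with $0/0=1$. The degrees are bounded, so the Schur test gives $\|A^\chi-A\|\le C\eta$. For small $\eta$, Duhamel's formula yields
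$$\|\exp(tA^\chi)\|\le Ke^{-t/(2K)},\qquad\|\exp(tA^\chi)-\exp(tA)\|\le C\eta te^{-t/(2K)}.$$
The same holds for $A^*$. Now put $W(q)^\chi=\int_0^\infty\exp(tA^\chi)Q\exp(t(A^*)^\chi)\,dt$.

For (3.1), take $\chi=e^{-\eta_0d(i,\cdot)}$. The relation $\chi X=X^\chi\chi$ then gives $|X_{ij}|\le\|X^\chi\|\chi_j$. This also applies to $X=\exp(tA)$, with $X^\chi=\exp(tA^\chi)$. ∎

The two halves of (2.3) give two bounds, both valid in every dimension.

**Lemma 3.6.** Let $q\ge0$ be bounded, and let $W=W(q)$.

(a) If $\Phi_i(q)\le1$ for all $i$, then $\langle W^{-s}e_i,e_i\rangle\le C$ for all $i$.

(b) Suppose that $\langle W^{-s}e_i,e_i\rangle\le M$ for all $i$, and that $\Phi_i(q)\ge1$ whenever $q_i>1$. Then $\|q\|_\infty$ is bounded in terms of $K,D,M$.

*Proof.* Put $Z=(W+\epsilon I)^{-s}$ and $Y=\int_0^\infty\exp(tA^*)Z\exp(tA)\,dt$. Then $Y_{ii}\uparrow\Phi_i(q)$ as $\epsilon\downarrow0$, and
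$$A^*Y+YA+Z=0.\tag{3.2}$$

(a) Since $Y\succeq0$ and $Y_{ii}\le1$, all entries of $Y$ have modulus at most $1$. By (3.2), $Z_{ii}\le2\sum_j|A_{ji}|\le C$. Let $\epsilon\downarrow0$.

(b) Fix a node $o$, and let $\chi=e^{-\eta d(o,\cdot)}$ with $0<\eta\le\eta_0/2$. This operator is trace class. Since $0\preceq ZW\preceq I+Z$,
$$\sum_jq_j\operatorname{tr}(\chi ZW_j)=\operatorname{tr}(\chi ZW)\le(1+M)\sum_j\chi_j.$$
Writing $v(t)=\exp(tA)e_j$, we have
$$\operatorname{tr}(\chi ZW_j)=\chi_jY_{jj}+\int_0^\infty\langle Zv,(\chi-\chi_jI)v\rangle\,dt.$$
The entries of $Z$ have modulus at most $M$, and $|\chi_i-\chi_j|\le\eta d(i,j)e^{\eta d(i,j)}\chi_j$ when $d(i,j)<\infty$. By (3.1), the last integral has modulus at most
$$M\int_0^\infty\|v\|_{\ell^1}\|(\chi-\chi_jI)v\|_{\ell^1}\,dt\le CM\eta\chi_j.$$
Choose $\eta$ with $CM\eta\le1/2$, let $\epsilon\downarrow0$, and use $q_j\Phi_j(q)\ge q_j-1$. This gives
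$$q_o\le\sum_jq_j\chi_j\le2(2+M)\sum_j\chi_j.$$
The right side is bounded in terms of $K,D,M$. ∎

A bound on the diagonal of $W^{-s}$ does not in general bound its norm. The next lemma shows that it does so in low dimension. This is the only step that uses $D\le2s$. It combines IMS localization [3] with an average over scales, which removes the need for a volume doubling hypothesis.

**Lemma 3.7.** Let $D\le2s$. Let $W\succeq0$ be bounded and satisfy
$$\sum_j|W_{ij}|d(i,j)^2\le M,\qquad\langle W^{-s}e_i,e_i\rangle\le M\qquad(i\in V),$$
where $0\cdot\infty=0$. Then $W\succeq cI$ for some $c=c(K,D,M)>0$.

*Proof.* Constants in this proof may depend on $M$. Suppose that a unit vector $z$ satisfies $\langle Wz,z\rangle\le4^{-J}$ for an integer $J\ge1$. It suffices to bound $J$. Let $\nu_i$ be the spectral measure of $W$ at $e_i$, and put $\nu=\sum_iz_i^2\nu_i$. Then $\int\lambda^{-s}d\nu\le M$.

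*Localization at one scale.* Let $\beta=2^{-n}$ with $1\le n\le J$. Define
$$S_i(\beta)=\sum_le^{-\beta d(i,l)},\qquad\theta_i(\beta)=\frac{S_i(\beta)}{S_i(2\beta)},\qquad\xi_i(l)=\frac{e^{-\beta d(i,l)}}{S_i(2\beta)^{1/2}}.$$
Then $1\le S_i(\beta)\le C\beta^{-D}$, $\theta_i\ge1$, and $\xi_i$ is a unit vector. Put $\Xi_{ij}=\langle\xi_i,\xi_j\rangle$. We claim that
$$0\le1-\Xi_{ij}\le2\beta^2d(i,j)^2,\qquad0\le\Xi_{ij}\le\sqrt{\theta_i\theta_j}\,e^{-\beta d(i,j)/2}.\tag{3.3}$$
Indeed, $\xi_i(l)$ and $\xi_j(l)$ differ by a factor of at most $e^{2\beta d(i,j)}$. Hence $|\xi_i(l)-\xi_j(l)|\le\beta d(i,j)(\xi_i(l)+\xi_j(l))$, which gives the first bound. For the second, apply the triangle inequality to half of the exponent $\beta(d(i,l)+d(j,l))$, and then use the Cauchy–Schwarz inequality.

The entrywise product $X\mapsto X\circ\Xi$ preserves the semidefinite order and fixes $I$. By (3.3),
$$\langle(W\circ\Xi)z,z\rangle\le(1+2M)\beta^2.$$
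Let $a=4(1+2M)$, and let $P$ be the spectral projection of $W$ for $[0,a\beta^2]$. Since $I-P\preceq W/(a\beta^2)$,
$$\langle(P\circ\Xi)z,z\rangle\ge3/4,\qquad0\preceq P\circ\Xi\preceq I.\tag{3.4}$$

*Choice of scales.* For every $i$, telescoping gives
$$\sum_{n=1}^J\log\theta_i(2^{-n})\le\log S_i(2^{-J})\le C_0J.$$
Thus at least $J/2$ values of $n$ satisfy $\sum_iz_i^2\log\theta_i(2^{-n})\le2C_0$. Fix such an $n$, and let $U=\{i:\log\theta_i\le8C_0\}$. Markov's inequality gives $\|z-P_Uz\|\le1/2$. By (3.4),
$$\langle(P\circ\Xi)P_Uz,P_Uz\rangle^{1/2}\ge\frac{\sqrt3-1}{2}>\frac13.$$
The Cauchy–Schwarz inequality, the identity $\sum_jP_{ij}^2=P_{ii}$, and (3.3) now yield
$$\frac1{81}\le\Big(\sum_{i,j}z_i^2P_{ij}^2\Big)\Big(\sum_{i,j\in U}z_j^2\Xi_{ij}^2\Big)\le\nu([0,a\beta^2])\,C\beta^{-D}.$$

*Summation.* Since $D\le2s$, we have $4^{ns}\nu([0,a4^{-n}])\ge c$ for at least $J/2$ values of $n$. Therefore
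$$\frac{cJ}2\le\sum_{n\ge1}4^{ns}\nu([0,a4^{-n}])\le2a^s\int\lambda^{-s}d\nu\le2a^sM.\qquad∎$$

**Theorem 3.8.** If $D\le2s$, then a score exists, and every score satisfies
$$\|q\|_\infty\le C,\qquad cI\preceq W(q)\preceq CI.\tag{3.5}$$

*Proof.* Lemma 3.6, (3.1), and Lemma 3.7 give (3.5) for every bounded $q\ge0$ such that $\Phi_i(q)\le1$ for all $i$, with equality whenever $q_i>1$. This includes every score.

For existence, we use the following continuity property. Suppose that uniformly bounded weights converge pointwise and that their Gramians have a common positive lower bound. Then the Gramians and their inverses converge strongly. Hence each $\Phi_i$ converges, by dominated convergence.

Fix $0<\epsilon<1<L$. For $q\in[\epsilon,L]^V$, the inequality $\|\exp(tA^*)z\|\ge e^{-Kt}\|z\|$ gives $W(q)\succeq\epsilon I/(2K)$. Consider the map that replaces each $q_i$ by the point of $[\epsilon,L]$ nearest to $q_i+\Phi_i(q)-1$. It is continuous in the product topology, so the Schauder–Tychonoff theorem gives a fixed point $q^\epsilon$. At this point,
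$$\Phi_i\ge1\ \text{ if }q_i^\epsilon>\epsilon,\qquad\Phi_i\le1\ \text{ if }q_i^\epsilon<L.$$
Lemma 3.6(b), with $M=(2K/\epsilon)^s$, bounds $q^\epsilon$ independently of $L$. Choose $L$ above this bound. Then $\Phi_i(q^\epsilon)\le1$ for all $i$, so $q^\epsilon$ satisfies (3.5) uniformly in $\epsilon$. By the continuity property, any pointwise subsequential limit as $\epsilon\downarrow0$ satisfies (2.3). ∎

The lower bound in (3.5) says that the system with weights $q$ is exactly controllable.

### 3.3. Uniqueness of VCS and AECS

We obtain uniqueness from a stronger statement that compares two different networks, either of which may be finite.

**Theorem 3.9.** Let $(V,A)$ and $(V',A')$ satisfy Assumption 3.1 with the same $K$ and $D\le2s$. Let $q$ and $q'$ be scores of these networks. Suppose that their balls of integer radius $R$ about a node $o$ coincide, and that $A_{ij}=A'_{ij}$ for all $i,j$ in this ball. Then
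$$|q_o-q'_o|\le Ce^{-cR}.$$
In particular, the score is unique.

*Proof.* Scores restrict to connected components, so we may assume that both networks are connected. Relabel the nodes so that $V\cap V'=B(o,R)$. On $V\cup V'$, let $\ell(i)$ be the distance from $o$ in the network containing $i$. This is unambiguous on the common ball.

Extend each network to $V\cup V'$ by isolated nodes with diagonal entry $-1/2$ and weight $1$. These nodes have marginal value $1$, so (2.3) and (3.5) persist. Then $\chi=e^{-\eta\ell}$ is a Hilbert–Schmidt $\eta$-cutoff for both networks. Put
$$\varepsilon^2=\sum_{\ell(i)\ge R}\chi_i^2.$$
Every nonzero entry of $E=A-A'$ has both indices in $\{\ell\ge R\}$. Hence $\|\chi E\|_{\rm HS}+\|E\chi\|_{\rm HS}\le C\varepsilon$.

Let $W$ be the Gramian of the first network, let $Z=W^{-s}$, and let $Y$ solve (3.2). Then $Y_{ii}=\Phi_i(q)$. Use primes for the second network, and write $\delta W=W-W'$, and so on. Subtracting the equations for the two networks gives
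$$\begin{aligned}A\,\delta W+\delta W A^*+\delta Q&=-EW'-W'E^*,\\ A^*\delta Y+\delta Y A+\delta Z&=-E^*Y'-Y'E,\\ \delta Z&=-\mathcal K(\delta W),\end{aligned}$$
where $\mathcal K(X)=\sum_{k=1}^sW^{-k}X(W')^{-(s+1-k)}$.

Let $x,w,y,z$ be $\delta Q,\delta W,\delta Y,\delta Z$ multiplied by $\chi$ on both sides, and let $\mathcal LX=AX+XA^*$. For small $\eta$, Lemma 3.5 and (3.5) give $\chi W^{-1}=(W^\chi)^{-1}\chi$ and $\|(W^\chi)^{-1}-W^{-1}\|\le C\eta$. The same holds for $W'$. Moving $\chi$ through the three identities, we obtain
$$\|\mathcal Lw+x\|\le C(\eta\|w\|+\varepsilon),\quad\|\mathcal L^*y+z\|\le C(\eta\|y\|+\varepsilon),\quad\|z+\mathcal Kw\|\le C\eta\|w\|.\tag{3.6}$$
Here and for the rest of the proof, norms and inner products are Hilbert–Schmidt, and the constants do not depend on $\eta$.

By exponential stability, $\mathcal L^*$ has an inverse of norm at most $C$. Thus (3.6) gives $\|y\|\le C(\|w\|+\varepsilon)$ for small $\eta$. By (3.5), $\langle w,\mathcal Kw\rangle\ge c\|w\|^2$. Finally, (2.3) gives
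$$\langle x,y\rangle=\sum_i\chi_i^4\big[q_i(1-Y'_{ii})+q_i'(1-Y_{ii})\big]\ge0.$$
Using (3.6), replace $\langle x,y\rangle$ successively by $-\langle w,\mathcal L^*y\rangle$, by $\langle w,z\rangle$, and by $-\langle w,\mathcal Kw\rangle$. This yields
$$0\le-c\|w\|^2+C(\eta\|w\|+\varepsilon)(\|w\|+\varepsilon).$$
Fix a sufficiently small $\eta=\eta(K,D)$. Then $\|w\|\le C\varepsilon$, and hence
$$|q_o-q_o'|\le\|x\|\le C\varepsilon\le Ce^{-cR}.$$
For uniqueness, take $A'=A$ and let $R\to\infty$. ∎

These theorems also give size-independent conclusions for the scores of [15].

**Corollary 3.10.** Let $D\le2s$.

(a) On a network with $n$ nodes, the normalized score $p$ satisfies $p_i\le C/n$ and $W(p)\succeq(c/n)I$. Its worst-case control energy $\|W(p)^{-1}\|$ is at most $C$ times the minimum over all probability vectors.

(b) Suppose that the finite sections $P_\Lambda AP_\Lambda$, acting on $\ell^2(\Lambda)$, satisfy Assumption 3.1 with the same $K$ as $A$. Then their scores satisfy $|q_o^\Lambda-q_o|\le Ce^{-cR}$ whenever $B(o,R)\subset\Lambda$.

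*Proof.* Since $\operatorname{tr}W_i\le C$, (3.5) gives $cn\le\sum_iq_i\le Cn$. Every probability vector $p'$ has $\lambda_{\min}(W(p'))\le\operatorname{tr}W(p')/n\le C/n$. This proves (a). Part (b) is Theorem 3.9. ∎

The hypothesis of (b) holds if the off-diagonal entries of $A$ are nonnegative. After enlarging $K$, it also holds if $A+A^*$ is uniformly negative definite.

Next, the nonconvex problem (2.4) selects the same score in the limit. Let $\partial\Lambda$ be the set of nodes of $\Lambda$ that have a neighbor outside $\Lambda$.

**Theorem 3.11.** Let $V$ be infinite, let $D\le2s$, and let $q$ be the score. Let $\Lambda$ run through a sequence of finite sets with $|\partial\Lambda|/|\Lambda|\to0$. If $p^\Lambda$ is any optimal solution of (2.4) with $n=|\Lambda|$, then
$$\sum_{i\in\Lambda}\Big|p_i^\Lambda-\frac{q_i}{\sum_{j\in\Lambda}q_j}\Big|\longrightarrow0.$$

*Proof.* See Appendix A. ∎

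Such sequences always exist, since polynomial growth allows us to take a suitable subsequence of balls.

### 3.4. Nonuniqueness above the critical dimension

**Theorem 3.12.** For every real $D>2s$, there is a network of dimension at most $D$ with a continuum of scores. Its operator $A$ is $-\frac12I$ plus a nilpotent operator with nonnegative entries. Two of its scores $q,q'$ satisfy $q_i>q_j$ and $q_i'<q_j'$ for some nodes $i,j$.

*Proof.* See Appendix B. ∎

The construction uses the fact that, above dimension two, a finite graph can have a huge diameter and a small electrical resistance. We replace the vertices of a tree by such graphs. This makes the growth polynomial while preserving the influence of distant generations. Taking a product with $\mathbb Z^2$ then converts the construction for VCS into one for AECS.

## 4. An example in dimension three

We first record formulas for networks in which a set $\mathcal E$ of *sources* drives a set $X$ of *targets*. Let $N:\ell^2(\mathcal E)\to\ell^2(X)$ be bounded, with columns $N_a$, and put
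$$A=\begin{pmatrix}-I/2&0\\N&-I/2\end{pmatrix},\qquad T=\begin{pmatrix}I&0\\N&I\end{pmatrix}.$$
The functions $g_0=e^{-t/2}$ and $g_1=(t-1)e^{-t/2}$ are orthonormal in $L^2(0,\infty)$. For a source $a$ and a target $x$,
$$\exp(tA)e_a=T(g_0e_a,g_1N_a),\qquad\exp(tA)e_x=T(0,g_0e_x).$$
Consequently, $W=T\operatorname{diag}(Q_{\mathcal E},G)T^*$, where $G=NQ_{\mathcal E}N^*+Q_X$. Hence
$$\Phi_a=q_a^{-s}+\gamma(N_a),\qquad\Phi_x=\gamma(e_x),\tag{4.1}$$
where
$$\gamma(f)=\langle G^{-1}f,f\rangle\quad(s=1),\qquad\gamma(f)=\|G^{-1}f\|^2+\|N^*G^{-1}f\|^2\quad(s=2).$$
The formula for $s=2$ holds whenever the source weights are positive, $G$ is injective, and $f\in\operatorname{ran}G$.

Now let $X=\{1,\dots,L\}^3$. The effective resistance between any two vertices of this grid is at most a constant $R_0$ independent of $L$ [9, Chapter 2]. Put $\kappa=100(R_0+1)$. For each grid edge $xx'$, take a source with column $\sqrt\kappa(e_x-e_{x'})$. Add a source labeled $0$ with column $e_o$, where $o$ is a corner.

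Consider the VCS. Since $W$ is invertible, all source weights are positive, and (4.1) shows that they are at least $1$. The number $g=\langle G^{-1}e_o,e_o\rangle$ satisfies $g=1-1/q_0$ and $g\le1/q_0$, so $g\le1/2$. For every target, the triangle inequality gives
$$\Phi_x^{1/2}\le g^{1/2}+(R_0/\kappa)^{1/2}<1.$$
Thus $Q_X=0$. It follows that $G1_X=q_0e_o$, so $g=1/q_0$ and
$$q_0=2.$$
Testing $W$ on $(-N^*1_X,1_X)$ also gives $\lambda_{\min}(W)\le2/L^3$. Hence (3.5) fails for this family.

Next add one source with column $\sqrt\kappa e_{o'}$, where $o'$ is the opposite corner. For the new VCS, the series law gives $g\le(R_0+1)/\kappa=1/100$. Therefore
$$q_0\le100/99.$$
Adding a single node, arbitrarily far away, almost halves the VCS of node $0$. By Theorem 3.9, the same change alters its AECS by at most $Ce^{-cL}$. The effect on VCS is an instance of the difference between free and wired electrical currents [9].

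## 5. Concluding remarks

For bounded, exponentially stable networks of polynomial growth, VCS is guaranteed to be well defined exactly up to dimension two, and AECS exactly up to dimension four. This gives a reason to prefer AECS for three-dimensional networks, where VCS can depend substantially on how a distant boundary is modeled.

Our results do not cover unbounded generators or finite horizons. Theorem 3.11 is asymptotic and does not assert uniqueness in (2.4) for fixed $n$. Above the critical dimension, we have not determined whether at least one score always exists.

## Appendix A. Proof of Theorem 3.11

Write $n=|\Lambda|$, $W=W(q)$, and $\psi(t)=\phi(t)+t^{1-s}$. By homogeneity, some positive multiple $u$ of $p^\Lambda$ minimizes
$$J(u)=\sum_{k\le n}\phi(\mu_k(W(u)))+\sum_iu_i$$
over all $u\ge0$ supported in $\Lambda$.

For bounded $v\ge0$, equation (2.2) shows that $X=W(v)P_\Lambda-W(v1_\Lambda)$ solves
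$$AX+XA^*=W(v)(P_\Lambda A^*-A^*P_\Lambda).$$
The right side has rank at most $2|\partial\Lambda|$. Exponential stability therefore gives
$$\|W(v)P_\Lambda-W(v1_\Lambda)\|_{\rm tr}\le C\|v\|_\infty|\partial\Lambda|=o(n).\tag{A.1}$$
In particular, by (2.3),
$$\sum_{i\in\Lambda}q_i=\operatorname{tr}(W^{-s}W(q1_\Lambda))=\operatorname{tr}(P_\Lambda W^{1-s})+o(n).\tag{A.2}$$

*Upper bound.* Fix $\epsilon\in(0,1)$ and put $v=q+\epsilon$. Let $X_1$ and $X_2$ be the compressions of $W(v1_\Lambda)$ and $W(v)$ to $\ell^2(\Lambda)$. Both are at least $c\epsilon I$, because $\|P_\Lambda\exp(tA^*)z\|\ge\|z\|/2$ for $z\in\ell^2(\Lambda)$ and $t\le1/(4K)$. The min–max principle and (A.1) give
$$\sum_{k\le n}\phi(\mu_k(W(v1_\Lambda)))\le\operatorname{tr}\phi(X_1)=\operatorname{tr}\phi(X_2)+o(n).$$
Since $W(v)\succeq W$ and $\phi$ is decreasing and convex, Jensen's inequality in an eigenbasis of $X_2$ gives $\operatorname{tr}\phi(X_2)\le\operatorname{tr}(P_\Lambda\phi(W))$. Use $J(u)\le J(v1_\Lambda)$ and (A.2). Since $\epsilon$ is arbitrary,
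$$J(u)\le\operatorname{tr}(P_\Lambda\psi(W))+o(n).\tag{A.3}$$

*Lower bound.* Let $(\mu_k,z_k)$ be orthonormal eigenpairs of $W(u)$, and let $P$ project onto the span of $z_1,\dots,z_n$. By (2.3),
$$\sum_iu_i\ge\operatorname{tr}(W^{-s}W(u))=\sum_k\mu_k\langle W^{-s}z_k,z_k\rangle.$$
Put $b(\mu,t)=\phi(\mu)-\phi(t)-\phi'(t)(\mu-t)=\phi(\mu)+\mu t^{-s}-\psi(t)$. Together with (A.3), the last inequality gives
$$\sum_{k\le n}\langle b(\mu_k,W)z_k,z_k\rangle+c\sum_{k>n}\mu_k\le\operatorname{tr}\big((P_\Lambda-P)\psi(W)\big)+o(n).\tag{A.4}$$
For $t$ in the spectrum of $W$ and all $\mu>0$, (3.5) implies
$$b(\mu,t)\ge c\frac{(\mu-t)^2}{1+\mu},\qquad b(\mu,t)\ge\phi(\mu)-C.\tag{A.5}$$
The right side of (A.4) is $O(n)$. Hence $\sum_k\mu_k\le Cn$, and (2.2) gives $\sum_iu_i\le Cn$. Also, for small $\epsilon$, at most $Cn/\phi(\epsilon)$ of $\mu_1,\dots,\mu_n$ are below $\epsilon$.

Let $\Lambda_r$ be the $r$-neighborhood of $\Lambda$. By (3.1), $\operatorname{tr}((I-P_{\Lambda_r})W(u))\le Ce^{-cr}n$. Therefore
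$$\operatorname{tr}(P(I-P_\Lambda))\le|\Lambda_r\setminus\Lambda|+\frac{Ce^{-cr}n}{\epsilon}+\frac{Cn}{\phi(\epsilon)}.$$
For fixed $r$, the first term is $o(n)$. Letting $r\to\infty$ and then $\epsilon\downarrow0$ shows that the left side is $o(n)$. Both projections have rank $n$, so
$$\|P-P_\Lambda\|_{\rm tr}^2\le2n\|P-P_\Lambda\|_{\rm HS}^2=4n\operatorname{tr}(P(I-P_\Lambda))=o(n^2).$$

*Conclusion.* The right side of (A.4) is thus $o(n)$. By (A.5) and the Cauchy–Schwarz inequality,
$$\|W(u)-WP\|_{\rm tr}\le\sum_{k\le n}\|(\mu_kI-W)z_k\|+\sum_{k>n}\mu_k=o(n).$$
Using (A.1), we get $\|W(u)-W(q1_\Lambda)\|_{\rm tr}=o(n)$. Equation (2.2) then gives $\|u-q1_\Lambda\|_{\ell^1}=o(n)$. Finally, (A.2) gives $\sum_{i\in\Lambda}q_i\ge cn$ eventually, so normalization proves the theorem. ∎

## Appendix B. Proof of Theorem 3.12

Put $D_0=D-2(s-1)>2$, and fix $D_1\in(2,D_0)$. We use the standard series, parallel, and monotonicity laws for electrical networks. We also use Thomson's principle, which states that effective resistance is the least energy of a unit flow [9, Chapter 2].

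### B.1. Large graphs with bounded resistance

The following construction is a discrete variant of Laakso's [8].

**Lemma B.1.** There are a constant $C_1$ and finite connected bipartite graphs $F_n$, with diameters tending to infinity, that have two properties. Every ball of radius $r$ has at most $C_1(1+r)^{D_1}$ vertices. With unit edge resistances, every effective resistance is at most $C_1$.

*Proof.* Choose an even $m\ge4$ with $1+\log(m+1)/\log m\le D_1$. The vertices are the pairs
$$(j,w)\in(\mathbb Z/m^n\mathbb Z)\times\{0,\dots,m\}^n,$$
with the digits of $w$ numbered from $0$ to $n-1$. Let $l(j)$ be the largest $l\le n-1$ such that $m^l$ divides $j$. Join $(j,w)$ to $(j+1,w')$ if $w$ and $w'$ agree outside digit $l(j)$. The graph is bipartite, and its diameter is at least $m^n/2$.

For an integer $r\ge1$, let $l$ be least with $m^l\ge2r$. Among $2r$ consecutive values of $j$, at most one has $l(j)\ge l$. Thus at most $l+1$ digits vary in a ball of radius $r$. Its size is at most $(2r+1)(m+1)^{l+1}=O(r^{D_1})$.

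From any vertex, follow uniformly random edges in the direction of increasing $j$. After $m^l$ steps, where $l\le n$, the digits $0,\dots,l-1$ have all been resampled. Each later step therefore uses any given edge with probability at most $(m+1)^{-l}$.

Stop at the first time $t\ge m^n$ at which $j=0$. The expected edge traversals form a unit flow from the starting vertex to the uniform distribution on $\{j=0\}$. Each layer of edges is traversed at most twice, so the energy of this flow is at most
$$2+2\sum_{l\ge0}m^{l+1}(m+1)^{-l}<\infty.$$
Subtracting two such flows and applying Thomson's principle proves connectivity and the resistance bound. ∎

### B.2. A tree of blocks

Take the rooted tree in which every vertex has $1000$ children. Replace each vertex $v$ of generation $r\ge0$ by a *block*, which is a copy of $F_{n_r}$. Mark two vertices $v^-,v^+$ of this block at distance at least $1000^{(r+1)/(D_0-D_1)}$, in the same way throughout the generation. If $\bar v$ is the parent of $v$, join $\bar v^+$ to $v^-$ by an edge called the *link* $v$. The root has a link with the single endpoint $v^-$. Let $X$ be the vertex set, and let $\mathcal E$ be the set of block edges and links.

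This graph has growth exponent at most $D_0$. Indeed, at most $\rho^{D_0-D_1}$ blocks in the whole tree have their marked vertices within distance $\rho$. Every block met by a ball of radius $\rho$ is within tree distance two of one of these blocks, or of the block containing the center. Thus the ball meets $O((1+\rho)^{D_0-D_1})$ blocks. Blocks are isometrically embedded, so each contributes $O((1+\rho)^{D_1})$ vertices.

Fix $k=2000$ and $\kappa\ge1000C_1k$. Define $N:\ell^2(\mathcal E)\to\ell^2(X)$ by
$$N_a=2\sqrt\kappa(e_x-e_{x'})\quad\text{for a block edge }a=xx',\qquad N_v=2\big(e_{v^-}-\tfrac1{10}e_{\bar v^+}\big)\quad\text{for a link }v.$$
The last term is omitted at the root.

Give each link of generation $r$ the weight $k/y_r$, where $y_r\in[8,12]$. Give each block edge a weight in $[1,3k+2]$, depending only on its generation and its position in the block. With $Q$ the diagonal operator of these weights, put
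$$G=NQN^*,\qquad R(f)=k\langle G^{-1}f,f\rangle,\qquad\varrho_r=\sum_{j\ge1}10^{-j}y_{r+j}\in[8/9,4/3].$$

**Lemma B.2.** For all such weights, the following hold.

(a) $R(N_a)\le k/q_a$ for $a\in\mathcal E$, and $R(e_x)\le1/2$ for $x\in X$. If $x,x'$ lie in the same block, then $R(e_x-e_{x'})\le C_1k/\kappa$.

(b) For a link $v$ of generation $r$,
$$\frac45\le R(N_v)\le\frac32,\qquad\Big|\frac1{R(N_v)}-\frac1{y_r}-\frac1{\varrho_r}\Big|\le\frac1{50}.$$

(c) For finitely supported $f$, the quantity $R(f)$ is continuous in the weights for the product topology.

*Proof.* The first bound in (a) follows from $G\succeq q_aN_aN_a^*$.

In (2.1), restrict to finitely supported $z$, and substitute $z=10^{-r}\varphi$ on generation $r$. Then $\langle Gz,z\rangle/(4k)$ is the energy of $\varphi$ in an electrical network. This network is grounded at infinity and at the free end of the root link.

Measure resistances in generation $r$ in units of $100^r$. A link has resistance $y_r$, and resistances within a block are at most $C_1k/\kappa\le10^{-3}$. In these units, $R(N_v)$ is the effective resistance across link $v$. Likewise, $4R(e_x)$ is the resistance from $x$ to the ground, and $4R(e_x-e_{x'})$ is the resistance between $x$ and $x'$.

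Let $\tilde\varrho_r$ be the resistance from $v^-$ to infinity through the subtree of $v$. Ground a distant generation, apply the series and parallel laws, and pass to the limit. This gives
$$\tilde\varrho_r=\epsilon_r+\frac{y_{r+1}+\tilde\varrho_{r+1}}{10}=\varrho_r+\sum_{j\ge0}10^{-j}\epsilon_{r+j},\qquad0\le\epsilon_r\le10^{-3}.$$
The remaining bounds in (a) follow.

Let $\varrho_r'$ be the resistance from the other end of link $v$ to the ground, avoiding this link. It is zero at the root. Otherwise, the $999$ siblings of $v$ give $\varrho_r'\le(y_r+\tilde\varrho_r)/999$. Hence
$$\frac1{R(N_v)}=\frac1{y_r}+\frac1{\tilde\varrho_r+\varrho'_r},\qquad0\le\tilde\varrho_r+\varrho_r'-\varrho_r\le0.015.$$
Since $\varrho_r\in[8/9,4/3]$, part (b) follows.

For (c), use $R(f)/k=\min\{\langle Q^{-1}u,u\rangle:Nu=f\}$, which is finite by (a). Fix $u_0$ with $Nu_0=f$, and let $\Pi$ project onto $\ker N$. The minimum equals
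$$\langle Q^{-1}u_0,u_0\rangle-\big\langle(\Pi Q^{-1}\Pi)^{-1}\Pi Q^{-1}u_0,\Pi Q^{-1}u_0\big\rangle,$$
where the inverse is taken on $\ker N$. The weights lie in a fixed compact subinterval of $(0,\infty)$. All operators in this formula are therefore strongly continuous in the weights. ∎

We now construct, for each $s$, a network with four properties. Each must hold for all allowed weights.

- **(P1)** Every target has weight zero and marginal value at most $1$.
- **(P2)** Every link satisfies $|\Phi_v-R(N_v)|\le1/100$.
- **(P3)** For every other source $i$, the number $q_i\Phi_i^{1/s}$ lies in the interval allowed for $q_i$.
- **(P4)** The marginal value of each source is continuous in the weights for the product topology.

### B.3. The network for VCS

Take $\mathcal E$ as the sources and $k$ copies of $X$ as the targets, with dynamics
$$\dot\xi=-\tfrac12\xi,\qquad\dot\zeta_1=-\tfrac12\zeta_1+\sigma N\xi,\qquad\dot\zeta_l=-\tfrac12\zeta_l+\zeta_{l-1}\quad(2\le l\le k).$$
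Give the targets weight zero. By the Gram–Schmidt process, write $t^le^{-t/2}/l!=\sum_{j\le l}\alpha_{lj}g_j(t)$, where the $g_j$ are orthonormal and $g_0=e^{-t/2}$. The operator
$$T(\xi,\zeta)=\Big(\xi,\ \big(\sigma\alpha_{l0}N\xi+\sigma\textstyle\sum_{j=1}^l\alpha_{lj}\zeta_j\big)_{l=1}^k\Big)$$
is boundedly invertible, and $\exp(tA)e_a=T(g_0e_a,g_1N_a,\dots,g_kN_a)$. Thus $W=T\operatorname{diag}(Q,G,\dots,G)T^*$. By (2.1),
$$\Phi_a=1/q_a+R(N_a).$$
Since $1/q_v\le12/k$ for links, Lemma B.2 gives (P2)–(P4).

The impulse response of a target over $x$ has the form $\sigma^{-1}T(0,c_1(t)e_x,\dots,c_k(t)e_x)$. The functions $c_j\in L^2$ depend only on the layer of the target. Its marginal value is therefore at most a constant times $\sigma^{-2}R(e_x)$. Choosing $\sigma$ large gives (P1).

### B.4. The network for AECS

The idea is the identity $\int_{\mathbb R^2}(t+|\theta|^2)^{-2}d\theta=\pi/t$. It produces a shift by two dimensions of the kind familiar from [11].

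Use the two-layer model of Section 4 with targets $\mathbb Z^2\times X$, all of weight zero. Put $\tau=1/(4\pi k)$. There are two kinds of sources:

- For $m\in\mathbb Z^2$ and $a\in\mathcal E$, a source with column $e_m\otimes N_a$ and weight $q_a$.
- For each lattice edge $mm'$ and each $x\in X$, a *horizontal* source with column $\sqrt\tau(e_m-e_{m'})\otimes e_x$ and weight $h_x\in[1,1+1/k]$.

The weight $h_x$ depends only on the generation and position of $x$. Let $H=\operatorname{diag}(h_x)$ and $\lambda(\theta)=4-2\cos\theta_1-2\cos\theta_2$. Define
$$G_\theta=G+\tau\lambda(\theta)H,\qquad\Gamma_\theta=G_\theta^{-1}\big(I+NN^*+\tau\lambda(\theta)I\big)G_\theta^{-1},\qquad\gamma_0(f)=\int\langle\Gamma_\theta f,f\rangle\,d\theta,$$
where $d\theta$ is normalized Lebesgue measure on $[-\pi,\pi]^2$. Each $G_\theta$ with $\theta\ne0$ is boundedly invertible.

Apply the Fourier transform in $\mathbb Z^2$ to (4.1). The marginal values of a target, a source of the first kind, and a horizontal source are, respectively,
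$$\gamma_0(e_x),\qquad q_a^{-2}+\gamma_0(N_a),\qquad h_x^{-2}+\frac12\int\tau\lambda(\theta)\langle\Gamma_\theta e_x,e_x\rangle\,d\theta.$$
The estimates below show that these integrals are finite, which justifies the use of (4.1). Since all source weights are at least $1$,
$$G_\theta^{-2}\preceq\Gamma_\theta\preceq G_\theta^{-2}+G_\theta^{-1}.\tag{B.1}$$

Define
$$\omega(t)=\frac tk\int(t+\tau\lambda(\theta))^{-2}d\theta.$$
We have $\lambda(\theta)\ge4|\theta|^2/\pi^2$, and $\lambda(\theta)\sim|\theta|^2$ near zero. Rescaling $\theta$ by $\sqrt t$ and using dominated convergence gives
$$0\le\omega\le\pi^2/4<3,\qquad\lim_{t\downarrow0}\omega(t)=1.$$
For finitely supported $f$, let $\nu_f$ be the spectral measure of $H^{-1/2}GH^{-1/2}$ at $H^{-1/2}f$. The measure $dm_f=kt^{-1}d\nu_f$ has total mass $R(f)$, and
$$\int\langle G_\theta^{-1}HG_\theta^{-1}f,f\rangle\,d\theta=\int\omega\,dm_f.$$
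By (B.1) and the bounds on $H$,
$$\frac k{k+1}\int\omega\,dm_f\le\gamma_0(f)\le\int\omega\,dm_f+\frac{R(f)}k.\tag{B.2}$$

*Proof of (P3).* For a block edge, (B.2) and Lemma B.2(a) give
$$1\le q_a^2\Phi_a\le1+(3k+1)q_a\le(3k+2)^2.$$
For a horizontal source, use $\tau\lambda I\preceq G_\theta$ and $\tau\lambda\le1$. By (B.1), these imply $\tau\lambda\Gamma_\theta\preceq2G_\theta^{-1}$. Its marginal value $\Phi$ thus satisfies
$$1\le h_x^2\Phi\le1+h_x^2R(e_x)/k\le(1+1/k)^2.$$

*Proof of (P1) and (P2).* Choose $t_0>0$ such that $|\omega-1|\le1/k$ on $(0,t_0]$. This choice depends only on $k$. Since $H\succeq I$,
$$m_f((t_0,\infty))\le2k\langle(G+t_0I)^{-1}f,f\rangle.$$
Let $x$ lie in a block $F$. Split $e_x$ into $e_x-1_F/|F|$ and $1_F/|F|$. Lemma B.2(a) and the triangle inequality give
$$\langle(G+t_0I)^{-1}e_x,e_x\rangle^{1/2}\le(C_1/\kappa)^{1/2}+(t_0|F|)^{-1/2}.$$
Choose $\kappa$ and all the blocks so large that $m_f((t_0,\infty))\le1/k$ for every $f=e_x$ and every link column $f=N_v$. These vectors have $R(f)\le3/2$, so
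$$\Big|\int\omega\,dm_f-R(f)\Big|\le\frac{R(f)+2}k.$$
By (B.2), $|\gamma_0(f)-R(f)|\le8/k$. Together with $R(e_x)\le1/2$ and $q_v^{-2}\le144/k^2$, this proves (P1) and (P2).

*Proof of (P4).* For $\theta\ne0$, all the integrands are continuous in the weights. The horizontal integrand is uniformly bounded. The integrand of $\gamma_0(f)$ is at most
$$\frac{R(f)}k+\int\big(t+4\tau|\theta|^2/\pi^2\big)^{-2}d\nu_f(t).$$
The last term is continuous in the weights for $\theta\ne0$. Its integral over $\mathbb R^2$ is a fixed multiple of $R(f)$, which is continuous by Lemma B.2(c). The generalized dominated convergence theorem gives (P4).

### B.5. Construction of the scores

Both networks have $A=-\frac12I$ plus a bounded nilpotent operator, so they are exponentially stable. Their graphs map to $X$ and $\mathbb Z^2\times X$, respectively, by maps that have bounded fibers and do not increase distances. Hence both have dimension at most $D$.

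Fix $y_0\in[8,12]$. The remaining parameters are the $y_r$ with $r\ge1$ and the weights of the other sources. They range over a product of compact intervals. By symmetry, the marginal value of a source depends only on its kind, generation, and position. Let $\Phi^{(r)}$ be the value for links of generation $r$. Lemma B.2(b) and (P2) give
$$\Big|\frac1{\Phi^{(r)}}-\frac1{y_r}-\frac1{\varrho_r}\Big|\le\frac1{25}.$$
Consequently,
$$t_r:=\Big(1+\frac1{\varrho_r}-\frac1{\Phi^{(r)}}\Big)^{-1}\in[1,6/5].$$

Define a map on the parameters as follows. For $r\ge0$, replace $y_{r+1}$ by $10t_r-t_{r+1}$, which lies in $[8.8,11]$. Replace every other source weight $q_i$ by $q_i\Phi_i^{1/s}$. By (P3) and (P4), this is a continuous self-map of a compact convex set. The Schauder–Tychonoff theorem gives a fixed point.

At the fixed point, every source other than a link has $\Phi_i=1$. Moreover, for every $r\ge0$,
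$$\varrho_r=\sum_{j\ge1}10^{-j}(10t_{r+j-1}-t_{r+j})=t_r,$$
so $\Phi^{(r)}=1$. Together with (P1), this proves (2.3).

We have obtained a score for every $y_0\in[8,12]$. These scores are distinct, because the root link has weight $k/y_0$. Since $y_1\in[8.8,11]$, the root link ranks strictly above the links of generation one when $y_0=8$, and strictly below them when $y_0=12$.

Finally, $X$ and $\mathbb Z^2\times X$ are bipartite. Change the signs of the target coordinates over one vertex class, and then change the signs of source coordinates as needed. This makes all off-diagonal entries of $A$ nonnegative and leaves every $\Phi_i$ unchanged. ∎
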